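# The Role of Depth in Linear Mode Connectivity: Permutations Can Need Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. conjectured that sufficiently wide trained networks become linearly connected once their hidden units are suitably permuted. We prove that the width this takes can be exponential in the depth. Our results are asymptotic. They concern fully connected networks with $L$ hidden layers, squared loss, and a regression task whose input and output dimensions are polynomial in $L$. At every width between a fixed polynomial in $L$ and $2^L$, two independently trained networks fit the task, yet under **every** permutation their average is no better than a constant predictor. With explicit hyperparameters, this holds for ReLU networks drawn from the stationary law of Langevin training, and for tanh and linear networks trained by SGD. For linear networks the threshold $2^L$ is sharp up to a polynomial factor. In the SGD setting we also show that a search guided by rounded loss values cannot efficiently tell independent networks from permuted copies of one network. The lower bound does not cover a pair of ReLU networks trained by plain SGD from He initialization.

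## 1 Introduction

The segment between two independently trained networks usually crosses a region of high loss. Entezari et al. (2022) conjectured that, above some width, a permutation of the hidden units removes this barrier. The conjecture underlies much later work on model merging (Ainsworth et al., 2023; Jordan et al., 2023), and its usefulness depends on how large that width is.

Experiments single out depth as the difficulty. Entezari et al. saw the barrier rise and then saturate as layers were added, and their search found no helpful permutation for deep networks. They could not determine whether the search was too weak or no such permutation existed. They therefore compared independent solutions with randomly permuted copies of one solution, for which the conjecture is trivially true, and read the close agreement as support for the conjecture.

Jordan et al. (2023) traced the barrier to *variance collapse*: the activations of an averaged network lose their dependence on the input, layer by layer. They calculated the effect for the first layer and noted that the calculation does not extend rigorously to deeper ones. Whether some other permutation avoids the collapse was left open.

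In this paper we give settings in which none does. It is not enough to show that neurons cannot be aligned, because a permutation can also remove a barrier without aligning them (Theorem 3.4). Our argument is about information. The freedom to permute has entropy about $hL\log h$ at width $h$, and we show that protecting one unit of information about the input from collapse costs entropy of order $h$. A task that needs much more than $L\log h$ units is therefore lost.

**Contributions.** We prove the following for fully connected networks and squared loss.

- We bound from below the loss of every permuted average of independent networks (Theorem 3.1). The bound allows any 1-Lipschitz activation. It needs many outputs, and a trained law that is dominated by a Gaussian law in the sense of Section 2.2.
- On a linear regression task of dimension polynomial in $L$, we show that polynomial width suffices for training while no permutation helps up to exponential width. We treat ReLU networks under stationary Langevin training (Theorem 3.2). Under SGD we treat pairs of tanh, leaky ReLU and linear networks, and averages of three or more ReLU networks (Theorem 3.3).
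- For linear networks trained by SGD on this task, we construct a barrier-free permutation at width $2^L\operatorname{poly}(L)$, matching the lower bound (Theorem 3.4).
- In the SGD setting at width at most $2^L$, we show that independent networks and permuted copies give identical answers to $e^{\sqrt h}$ rounded midpoint-loss queries (Theorem 4.1).

**Further related work.** Ferbach et al. (2024) prove connectivity for trained shallow mean-field networks. They also prove it for deep networks with independent neurons, at a width that is a tower of exponentials in the depth. Their lower bound concerns the cost of matching one layer and does not bound the barrier. Zhan et al. (2025) obtain dimension-free rates for a shallow teacher–student model. Ainsworth et al. (2023) give a small hand-built pair that no permutation connects. Sharma et al. (2024) distinguish pairwise from simultaneous connectivity; our results for pairs apply to the weaker, pairwise form. Ito et al. (2026) describe activations that decay exponentially with depth when networks are averaged without permutations. We know of no earlier lower bound that is exponential in depth and holds over all permutations of trained networks.

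Our key lemma uses the measure decomposition of Eldan (2020), in the Gaussian-channel form of El Alaoui and Montanari (2022), once per layer. The analysis of SGD adapts the sparse perturbation argument of Allen-Zhu et al. (2019), the comparator argument of Cao and Gu (2019), and kernel concentration as in Daniely et al. (2016). We prove the versions we need.

## 2 Loss Barriers

### 2.1 Definitions

A network with $L\ge2$ hidden layers of width $h$ maps $x\in\mathbb R^d$ to $\mathbb R^k$ by
$$a_0=x,\qquad z_l=W_la_{l-1}+b_l,\qquad a_l=\phi(z_l),\qquad f_\theta(x)=z_{L+1},$$
where $\phi$ is 1-Lipschitz. Its test loss is $\mathcal L(\theta)=\mathbb E\|f_\theta(x)-y\|^2/k$, and $\widehat{\mathcal L}$ is the corresponding training loss. Matrix norms are operator norms unless marked otherwise, and $\|\theta\|$ is the Euclidean norm. We assume
$$\|x\|\le\sqrt d,\qquad \|y\|=\sqrt k,\qquad \mathbb E e^{\langle u,y\rangle}\le e^{\|u\|^2/2}\quad\text{for all }u. \tag{1}$$
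The conditions on $y$ hold if it is uniform on a sphere or on $\{\pm1\}^k$. The best constant predictor is zero and has loss 1.

Following Entezari et al., the barrier is
$$B(\theta,\theta')=\sup_{\alpha\in[0,1]}\big[\mathcal L(\alpha\theta+(1-\alpha)\theta')-\alpha\mathcal L(\theta)-(1-\alpha)\mathcal L(\theta')\big].$$
A permutation $\pi=(P_1,\dots,P_L)$ gives the network $P(\theta,\pi)$ with weights $P_lW_lP_{l-1}^\top$ and biases $P_lb_l$, where $P_0$ and $P_{L+1}$ are identities. A *permuted average* of $\theta^1,\dots,\theta^K$ is any network $\frac1K\sum_iP(\theta^i,\pi_i)$. The permutations may depend on all the weights and on the data.

### 2.2 Trained networks and Gaussian networks

Let $\Gamma$ be the law under which the weights are independent centered Gaussians of variance $\sigma^2/\text{fan-in}$. Biases are either absent or independent standard Gaussians. A random network $\theta$ is **$(\kappa,\delta)$-dominated** if
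$$\Pr(\theta\in E)\le e^\kappa\,\Gamma(E)+\delta\qquad\text{for every measurable }E.$$
This is the approximate max-divergence of differential privacy (Dwork et al., 2010). We can afford $\kappa$ larger than $h$, so a dominated network may behave very differently from a random one.

## 3 Role of Depth in Loss Barriers

### 3.1 A bound that holds for every permutation

**Theorem 3.1.** *Assume (1), and let $\theta^1,\dots,\theta^K$ be independent and $(\kappa,\delta)$-dominated. Fix $\epsilon>0$ and put*
$$H=K(\kappa+hL\log h)+h,\qquad A=\sqrt{d/k}\;\max_i\|W_1^i\|\;\max_i\|W_{L+1}^i\|.$$
*With probability at least $1-K\delta-e^{-h}$, every permuted average $\bar\theta$ satisfies*
$$\mathcal L(\bar\theta)\ \ge\ 1-\frac{2H}{\epsilon^2hk}-4A\left(\frac{\sigma e^\epsilon}{\sqrt K}\right)^{L-1}. \tag{2}$$
*Suppose that independence and domination hold conditionally on a training set of $N$ i.i.d. samples. Then, outside a further event of probability $e^{-h}$, every $\widehat{\mathcal L}(\bar\theta)$ is at least the right side of (2) minus $\sqrt{8H/N}$.*

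The proof is in Appendix A. The second term of (2) is the fraction of the label that training and permuting can protect. The third is the rest of the signal, which decays geometrically and is then amplified by the last layer. At the standard scale $A$ has order $\sqrt{h/k}$, so only exponential width offsets the decay.

We apply the theorem to one task. Let $k=d$, let $x$ be uniform on the sphere of radius $\sqrt d$, and let $y=\Phi x$ for a fixed orthogonal matrix $\Phi$. All remaining theorems concern this task in the regime
$$L\to\infty,\qquad d\ge L^7,\qquad h\ge d^{C_0}, \tag{3}$$
where $C_0$ is a sufficiently large absolute constant. One may take $d=L^7$. "With high probability" means with probability tending to one.

### 3.2 ReLU networks trained to equilibrium

Langevin dynamics on the training loss, with the weight decay determined by $\Gamma$, has stationary law proportional to $e^{-\beta\widehat{\mathcal L}}\,\Gamma$.

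**Theorem 3.2.** *Assume (3) and $h\le2^L$. Consider ReLU networks with biases, $\sigma=1$, $\beta=hL^4$, and $N\ge hd$ training samples. Draw $\theta,\theta'$ independently from the stationary law. With high probability, both have training loss $o(1)$, and every permuted average has training and test loss at least $1-o(1)$.*

The training barrier is thus at least $1-o(1)$ for every permutation. For $N=hd$, the networks have far more parameters than there are scalar labels.

### 3.3 Networks trained by SGD

We now omit biases and use one of two standard initializations:

- $\phi=\tanh$ with $\sigma^2=1$;
- $\phi(z)=\max(z,\mu z)$ with $\sigma^2=2/(1+\mu^2)$, for a fixed $\mu\in[0,1]$.

The second is He initialization. It includes ReLU ($\mu=0$) and linear networks ($\mu=1$). An *SGD solution* starts from $\Gamma$ and takes $T=\lceil h^{0.04}\rceil$ steps of size $\eta=h^{-1.03}$ on all layers, with one fresh sample per step. We have not optimized these exponents.

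**Theorem 3.3.** *Under (3), an SGD solution is $(h^{0.9},o(1))$-dominated and has test loss $o(1)$ with high probability. Fix an integer $K>\sigma^2$ and suppose that*
$$h\le(K/\sigma^2)^L.$$
*Then, with high probability, every permuted average of $K$ independent SGD solutions has test loss at least $1-o(1)$.*

| Activation | Networks averaged | No permutation helps up to width |
|---|---|---|
| tanh or linear | 2 | $2^L$ |
| leaky ReLU, slope $\mu>0$ | 2 | $(1+\mu^2)^L$ |
| ReLU | $K\ge3$ | $(K/2)^L$ |

Theorems 3.2 and 3.3 are proved in Appendices B and C.

### 3.4 A matching upper bound

**Theorem 3.4.** *Assume (3) and $h\ge2^Ld^{C_0}$. Let $\theta,\theta'$ be independent SGD solutions with $\phi(z)=z$. With high probability, some permutation $\pi$ of the last hidden layer alone gives $B(\theta,P(\theta',\pi))=o(1)$.*

For linear networks with $d=L^7$, the optimal barrier therefore passes from $o(1)$ to at least $1-o(1)$ at depth $\log_2h-O(\log\log h)$. The proof, in Appendix D, uses swaps of neurons to rebuild the target from the exponentially small signal that reaches the last layer.

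## 4 Permuted Copies vs Independent Solutions

We return to the comparison made by Entezari et al. In their *real world*, $\theta$ and $\theta'$ are independent SGD solutions. In their *model*, $\theta'=P(\theta,\pi^*)$ for a hidden uniform permutation $\pi^*$.

A *loss-based search* adaptively proposes permutations $\pi$. It observes only the test loss of $(\theta+P(\theta',\pi))/2$, rounded to the nearest multiple of $1/q$ for a positive integer $q$. Simulated annealing on this objective is an example.

**Theorem 4.1.** *Assume (3), $h\le2^L$ and $q=o\big(\sqrt{2^Ld/h}\big)$. Take any activation of Section 3.3, including ReLU, and any loss-based search with at most $e^{\sqrt h}$ queries. In both the real world and the model, with high probability every answer equals 1.*

The proof is in Appendix E. At polynomial width, the precision $1/q$ may be exponentially fine in $L$. For tanh and linear networks, the optimal barrier is 0 in the model and at least $1-o(1)$ in the real world, yet the search sees the same values in both. Agreement before and after such a search therefore does not imply that a good permutation exists.

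## 5 Discussions and Conclusion

In the settings above, variance collapse persists under every permutation, so a better matching algorithm cannot cure it. This gives a reason for methods that also rescale activations, such as that of Jordan et al. (2023).

We do not refute the conjecture at fixed depth and unbounded width. We show that any width beyond which it holds can be exponential in the depth, on a task that is learnable at polynomial width. The argument needs many outputs. It does not address classification with few classes, normalization layers or residual connections, and the matching upper bound is only for linear networks.

One natural case remains open. For two ReLU networks trained by plain SGD from He initialization, $\sigma^2/K=1$ and (2) gives nothing. A typical average still collapses, because half of its units are inactive, but we have not excluded permutations that keep nearly all units active.

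## References

- Ainsworth, Hayase and Srinivasa (2023). Git Re-Basin: Merging models modulo permutation symmetries. ICLR.
- Allen-Zhu, Li and Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- Beck and Fiala (1981). "Integer-making" theorems. Discrete Applied Mathematics.
- Cao and Gu (2019). Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS.
- Cho and Saul (2009). Kernel methods for deep learning. NeurIPS.
- Daniely, Frostig and Singer (2016). Toward deeper understanding of neural networks. NeurIPS.
- Dwork, Rothblum and Vadhan (2010). Boosting and differential privacy. FOCS.
- El Alaoui and Montanari (2022). An information-theoretic view of stochastic localization. arXiv:2109.00709.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields.
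- Entezari, Sedghi, Saukh and Neyshabur (2022). The role of permutation invariance in linear mode connectivity of neural networks. ICLR.
- Ferbach, Goujaud, Gidel and Dieuleveut (2024). Proving linear mode connectivity of neural networks via optimal transport. arXiv:2310.19103.
- Ito, Yamada, Chijiwa and Kumagai (2026). Do we really need permutations? Impact of model width on linear mode connectivity. arXiv:2510.08023.
- Jordan, Sedghi, Saukh, Entezari and Neyshabur (2023). REPAIR: Renormalizing permuted activations for interpolation repair. arXiv:2211.08403.
- Sharma, Kwok, Denton, Roy, Rolnick and Dziugaite (2024). Simultaneous linear connectivity of neural networks modulo permutation. arXiv:2404.06498.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhan, Li and Wu (2025). Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001.

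# Appendix

The letters $c,C$ denote positive absolute constants. Under (3), $u\lesssim v$ means $u\le d^Cv$. The constant $C_0$ is chosen last, so every such factor $d^C$ is at most $h^{0.001}$.

We use Gaussian concentration, the inequalities of Hoeffding and Bernstein, and standard nets. We also use that the singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2018). Under (3), and for $\sigma^2\le2$, this has two consequences.

**(G1)** The event $\mathcal O=\{\|W_1\|\le5\sqrt{h/d},\ \|W_l\|\le5\text{ for }l\ge2\}$ has $\Gamma$-probability at least $1-e^{-ch}$.

**(G2)** Let a matrix have $h$ independent $N(0,\Sigma/h)$ rows and at most $Ld$ columns. Except with probability $2e^{-ch/L^2}$, its singular values lie between $(1-\frac1{2L})\lambda_{\min}(\Sigma)^{1/2}$ and $(1+\frac1{2L})\lambda_{\max}(\Sigma)^{1/2}$.

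## A Proof of Theorem 3.1

**Lemma A.1.** *Fix $W_1\ne0$, the biases, and $\epsilon,I>0$. Let $W_2,\dots,W_L$ have independent $N(0,\gamma/h)$ entries. With probability at least $1-e^{-\epsilon^2hI}$ over these weights, there is a randomized function $Y$ of $x$ with mutual information $\mathrm I(x;Y)\le I$ and*
$$\mathbb E\|a_L-\mathbb E[a_L\mid Y]\|^2\le d\|W_1\|^2(\gamma e^{2\epsilon})^{L-1}.$$

*Proof.* First fix the weights, so that expectations are over $x$ and auxiliary noise. Put $r=2I/(L-1)$. We construct numbers $m_l>0$ and observations $Y_l$, both determined by the first $l$ layers, such that
$$\mathbb E\|a_l-\mathbb E[a_l\mid Y_{<l}]\|^2\le m_l. \tag{4}$$
Comparison with the constant $\phi(b_1)$ shows that $m_1=d\|W_1\|^2$ works. Given $m_l$, let
$$Y_l=a_l+\sqrt{m_l/r}\;g_l,\qquad S_l=\mathbb E\operatorname{Cov}(a_l\mid Y_{\le l}),$$
where $g_l$ is a fresh standard Gaussian vector.

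The information $\mathrm I(x;Y_l\mid Y_{<l})$ is at most the expected divergence of the law of $Y_l$ given $x$ from any law depending only on $Y_{<l}$. Take the Gaussian law with the same covariance and mean $\mathbb E[a_l\mid Y_{<l}]$. By (4), the information is at most $r/2$. Hence $Y=(Y_1,\dots,Y_{L-1})$ has $\mathrm I(x;Y)\le I$.

The conditional mean minimizes the error covariance in the positive semidefinite order. Comparing it with the estimators $\mathbb E[a_l\mid Y_{<l}]$ and $Y_l$ gives
$$\operatorname{tr}S_l\le m_l,\qquad \|S_l\|\le m_l/r. \tag{5}$$
Define
$$X_l=\frac{\|W_{l+1}S_l^{1/2}\|_F}{\sqrt{\gamma m_l}},\qquad m_{l+1}=\gamma m_le^{2(X_l-1)}.$$
Since $\phi$ is 1-Lipschitz, the estimator $\phi(W_{l+1}\mathbb E[a_l\mid Y_{\le l}]+b_{l+1})$ of $a_{l+1}$ has mean squared error at most $\gamma m_lX_l^2\le m_{l+1}$. This proves (4) for $l+1$.

Now let the weights be random and condition on the first $l$ layers. By (5), $X_l$ has second moment at most 1, and it is a $(hr)^{-1/2}$-Lipschitz function of the standardized entries of $W_{l+1}$. Gaussian concentration gives
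$$\mathbb E\big[e^{t(X_l-1)}\mid W_1,\dots,W_l\big]\le e^{t^2/(2hr)}\qquad(t\ge0).$$
Iterating, and taking $t=\epsilon hr$, we obtain
$$\Pr\Big(\sum_{l<L}(X_l-1)>\epsilon(L-1)\Big)\le e^{-\epsilon^2hr(L-1)/2}=e^{-\epsilon^2hI}.$$
Outside this event, $m_L\le m_1(\gamma e^{2\epsilon})^{L-1}$. ∎

*Proof of the theorem.* Suppose first that the networks have law $\Gamma^{\otimes K}$. For fixed permutations, their average is Gaussian with $\gamma=\sigma^2/K$. Apply the lemma with $I=H/(\epsilon^2h)$. It fails for some choice of permutations with probability at most $(h!)^{KL}e^{-H}\le e^{-K\kappa-h}$.

A dominated law is the sum of a measure bounded by $e^\kappa\Gamma$ and a measure of mass at most $\delta$. For independent dominated networks, therefore,
$$\Pr\big((\theta^1,\dots,\theta^K)\in E\big)\le e^{K\kappa}\,\Gamma^{\otimes K}(E)+K\delta. \tag{6}$$
So the lemma's conclusion holds for all permuted averages with the stated probability.

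Fix one such average and its variable $Y$, and put $u=\mathbb E[y\mid Y]$. The Donsker–Varadhan inequality and (1) give
$$\|u\|^2=\mathbb E[\langle u,y\rangle\mid Y]\le\mathrm{KL}(P_{y\mid Y}\,\|\,P_y)+\|u\|^2/2.$$
Thus $\mathbb E\|u\|^2\le2\,\mathrm I(y;Y)\le2I$, and every function of $Y$ has loss at least $1-2I/k$.

Let $F=W_{L+1}\mathbb E[a_L\mid Y]+b_{L+1}$, with the parameters of the average. Let $f^\circ,F^\circ$ be the projections of $f,F$ onto the ball of radius $\sqrt k$. Then
$$\|f-y\|^2\ge\|f^\circ-y\|^2\ge\|F^\circ-y\|^2-4\sqrt k\,\|f-F\|.$$
Permuting and averaging do not increase the largest operator norm, so $\mathbb E\|f-F\|\le\sqrt k\,A(\sqrt\gamma e^\epsilon)^{L-1}$. This proves (2), even for the clipped loss $\|f^\circ-y\|^2/k\in[0,4]$.

Finally, if the networks have law $\Gamma^{\otimes K}$ independently of the training set, Hoeffding's inequality applies to each permuted average. Its clipped training loss is more than $\sqrt{8H/N}$ below its clipped test loss with probability at most $e^{-H}$. The same union bound, and (6) applied conditionally on the training set, finish the proof. ∎

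## B Proof of Theorem 3.2

We first construct a set $\mathcal A$ of networks with
$$\Gamma(\mathcal A)\ge e^{-ChL^3},\qquad \mathcal L\le L^{-2}\ \text{ on }\mathcal A. \tag{7}$$

**Weights.** Let $\zeta_l(x)=W_l\cdots W_1x$. By (G2), except with probability $2Le^{-ch/L^2}$, all singular values of $W_l\cdots W_1$ lie in $[\frac12,2]\sqrt{h/d}$ for every $l\le L$. When this holds for $l-1$, the coordinates of $\zeta_l(x)$ are conditionally Gaussian with variance at most 4. Each exceeds $L$ in absolute value with probability at most $2e^{-L^2/8}$. Since $h\le2^L$, Markov's inequality shows that with high probability
$$\Pr_x\big(\max_{l\le L}\|\zeta_l(x)\|_\infty>L\big)\le e^{-L^2/10}.$$

Fix such $W_1,\dots,W_L$, also satisfying the bounds in $\mathcal O$. The matrix $M=W_{L+1}\cdots W_1$ has independent Gaussian rows whose covariance has eigenvalues in $[1/(4d),4/d]$. Its density is at least $e^{-Cd^2}$ on the ball $\|M-\Phi\|_F\le1$, which has volume at least $d^{-d^2}$. The resulting probability is much larger than that of $\|W_{L+1}\|>5$. So all these conditions, $\|M-\Phi\|_F\le1$ and $\mathcal O$ hold together with probability at least $e^{-h}$.

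**Biases.** With $\mathbf1$ the all-ones vector, put
$$b_1^*=L\mathbf1,\qquad b_l^*=L(\mathbf1-W_l\mathbf1)\quad(2\le l\le L),\qquad b_{L+1}^*=-LW_{L+1}\mathbf1.$$
If $\max_{l\le L}\|\zeta_l(x)\|_\infty\le L$, induction gives $a_l=\zeta_l+L\mathbf1$ and $f(x)=Mx$. On other inputs $\|f(x)\|\le e^{CL}$. The loss is thus at most $1/d+e^{CL-L^2/10}$.

Changing each bias by at most $10^{-L}$ changes $f$ by at most $(L+1)5^L\sqrt h\,10^{-L}\le(L+1)2^{-L/2}$. Since $\sum_l\|b_l^*\|^2\le ChL^3$, this box of biases has probability at least $e^{-ChL^3}$. This proves (7).

**The stationary law.** By Markov's inequality, with probability at least $1-1/L$ over the training set, the $\Gamma$-average of $\widehat{\mathcal L}$ over $\mathcal A$ is at most $1/L$. Jensen's inequality then gives
$$\int e^{-\beta\widehat{\mathcal L}}\,d\Gamma\ge\Gamma(\mathcal A)e^{-\beta/L}\ge e^{-\kappa},\qquad\kappa=ChL^3.$$
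Hence the stationary law is $(\kappa,0)$-dominated. It gives $\{\widehat{\mathcal L}>L^{-1/2}\}$ mass at most $e^{\kappa-\beta L^{-1/2}}=o(1)$. On the exceptional training sets we may replace it by $\Gamma$, which changes probabilities by at most $1/L$.

Domination and the Gaussian tail of the operator norm give $\|W_1\|\le CL^{3/2}\sqrt{h/d}$ and $\|W_{L+1}\|\le CL^{3/2}$ with high probability. Apply Theorem 3.1 with $K=2$ and $\epsilon=1/L$. Its three error terms are $O(L^5/d)$, $O(L^3/\sqrt d)$ and $O(\sqrt{L^3/d})$. All tend to zero. ∎

## C Proof of Theorem 3.3

At the kink we use the convention $\phi'(0)=\mu$. All activations of Section 3.3 satisfy $\phi(0)=0$, $0\le\phi'\le1$, $|\phi''|\le1$ away from the kink, and
$$\sigma^2\big(\phi'(z)^2+\phi'(-z)^2\big)\le2. \tag{8}$$
We restrict expectations over the initialization $\theta_0$ to $\mathcal O$. Within distance 1 of $\mathcal O$, activations and outputs are bounded by $e^{CL}h^C$. Events of probability $\exp(-ch^{0.01})$ are therefore negligible in the expectations below.

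### C.1 A good network near the initialization

Let $g_0(\rho)=\sigma^2\rho$, $q_l=g_l(1)$ and $g_{l+1}=F_l\circ g_l$. Here $F_l(t)=\sigma^2\mathbb E\phi(u)\phi(u')$ for centered Gaussians $u,u'$ with variances $q_l$ and covariance $t$. By the Hermite expansion, $F_l$ and $g_l$ are power series with nonnegative coefficients. By (8), $F_l'=\sigma^2\mathbb E\phi'(u)\phi'(u')\in[0,1]$. We claim that
$$q_l\ge g_l'(0)\gtrsim1\quad(l\le L),\qquad q_L-g_L(0)\to0\ \text{ unless }\phi\text{ is linear}. \tag{9}$$

For tanh, $g_l(0)=0$ and $F_l'(0)=(1-q_{l+1})^2$. Since $z^2-\tanh^2z\ge cz^4$ on $[-1,1]$, we have $q_{l+1}\le q_l-cq_l^2$. Hence $q_l\le1/(1+cl)$.

For the other activations $q_l=\sigma^2$. Write $g_l(0)=\sigma^2\cos\psi_l$ with $\psi_l\in[0,\pi/2]$, and let $\nu=(1-\mu)^2/(1+\mu^2)$. The arc-cosine formula (Cho and Saul, 2009) gives
$$\cos\psi_{l+1}=\cos\psi_l+\frac\nu\pi(\sin\psi_l-\psi_l\cos\psi_l),\qquad F_l'(g_l(0))=1-\frac{\nu\psi_l}\pi.$$
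Now $\sin\psi-\psi\cos\psi\ge c\psi^3$ and $\cos\psi_{l+1}-\cos\psi_l\le\psi_l(\psi_l-\psi_{l+1})$. Thus $\psi_{l+1}\le\psi_l-c\nu\psi_l^2$, and $\nu\psi_l/\pi\le1/(2+cl)$. In both cases the chain rule gives $g_l'(0)\ge L^{-C}$, and (9) follows.

Let $G_l(x,x')=\sigma^2\langle a_l(x),a_l(x')\rangle/h$ at $\theta_0$, and let $\rho=\langle x,x'\rangle/d$. For fixed $x,x'$, except with probability $\exp(-h^{0.7})$,
$$|G_l(x,x')-g_l(\rho)|\lesssim h^{-0.1}\qquad(1\le l\le L). \tag{10}$$
Indeed, Bernstein's inequality puts each $G_l$ within $h^{-0.1}$ of its mean given the earlier layers. On the diagonal the errors add, because $q\mapsto\sigma^2\mathbb E_{u\sim N(0,q)}\phi(u)^2$ is 1-Lipschitz. Off the diagonal, rescale the two Gaussian preactivations to variance $q_l$. By (9), this changes their covariance and the conditional mean by $\lesssim h^{-0.1}$. Since $F_l$ is 1-Lipschitz, the errors again add.

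**Lemma C.1.** *With high probability there is a network $\theta^*$, differing from $\theta_0$ only in the last layer, with $\|\theta^*-\theta_0\|^2\lesssim1/h$ and $\mathcal L(\theta^*)=o(1)$.*

*Proof.* By rotation invariance, $\mathbb E_{x'}[x'g_L(\rho)]=\lambda x$ with $\lambda=\mathbb E[\rho\,g_L(\rho)]$. All moments of $\rho$ are nonnegative, so $\lambda\ge g_L'(0)/d\gtrsim1$ and $\mathbb Eg_L(\rho)\ge g_L(0)$.

Let $X=\mathbb E_x[x\,a_L(x)^\top]$. Let $\Pi$ project onto the span of $\mathbb E_xa_L$ and the rows of $X$. Replace $W_{L+1}$ by
$$W_{L+1}(\mathrm{Id}-\Pi)+V,\qquad V=\frac{\sigma^2}{\lambda h}\Phi X.$$
The projection has rank at most $d+1$ and is independent of $W_{L+1}$. So the expected squared size of this change is $\lesssim1/h$.

By (10), $Va_L(x)=\lambda^{-1}\Phi\,\mathbb E_{x'}[x'G_L(x,x')]$ is within $o(1)$ of $\Phi x$ in mean square. The remaining output $W_{L+1}(\mathrm{Id}-\Pi)a_L$ vanishes if $\phi$ is linear. Otherwise its mean square divided by $d$ is at most
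$$\frac{\sigma^2}h\mathbb E\|a_L-\mathbb E_xa_L\|^2\le q_L-g_L(0)+o(1)=o(1).$$
Markov's inequality completes the proof. ∎

### C.2 Stability near the initialization

Let $D_l=\operatorname{diag}\phi'(z_l)$. For $1\le j<l\le L+1$, let $U_{lj}=W_lD_{l-1}W_{l-1}\cdots D_{j+1}W_{j+1}$. Put $s=\lceil h^{0.8}\rceil$. Call $x$ *regular* if the following hold at $\theta_0$.

1. Every $\|a_l\|\le2\sqrt h$, and $\|f(x)\|\le h^{0.01}$.
2. In each hidden layer, at most $s/2$ preactivations lie in $[-h^{-1/4},h^{-1/4}]$.
3. Every $\|U_{lj}\|\le CL$.
4. Every submatrix of every $U_{lj}$ with at most $s$ rows and $s$ columns has norm at most $h^{-0.09}$.

A fixed $x$ is regular with probability at least $1-\exp(-h^{0.01})$. Properties 1 and 2 follow from (9) and (10), because the coordinates of each $z_l$ are conditionally independent Gaussians.

For properties 3 and 4, propagate a fixed unit vector through the factors $D_iW_i$. Given the earlier layers, the ratio of successive squared norms is an average of $h$ independent subexponential variables. Their mean is at most 1, by (8) and the sign symmetry of each row. Except with probability $Le^{-ch/L^2}$, the vector reaches $W_l$ with norm at most 2. Its image is then Gaussian with covariance at most $(8/h)\mathrm{Id}$.

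Property 4 follows by a union bound over nets of pairs of $s$-sparse unit vectors. These have size $e^{Cs\log h}$, while each pair fails with probability at most $e^{-ch^{0.82}}$. For property 3, split the columns into $O(L^2)$ blocks of size at most $c'h/L^2$, with $c'$ small. A net bounds the norm of each block by $C$.

**Lemma C.2.** *Let $x$ be regular, $R=h^{-0.49}$ and $J=\partial f/\partial\theta$. Throughout the ball $\|\theta-\theta_0\|\le R$,*
$$\|a_l\|\le3\sqrt h,\qquad\|U_{lj}\|\lesssim1,\qquad\|\partial z_l/\partial\theta\|\lesssim\sqrt h,\qquad\|J(\theta)-J(\theta_0)\|\lesssim h^{0.41}.$$
*In each hidden layer, at most $s$ preactivations have a different sign than at $\theta_0$.*

*Proof.* Tildes denote values at $\theta$. We prove by induction on $l$ that, throughout the ball, $\|\tilde a_l\|\le3\sqrt h$ and
$$\tilde D_l=D_l+E_l+E_l',$$
where $E_l$ is diagonal with at most $s$ nonzero entries, $\|E_l\|\le1$, and $\|E_l'\|\le h^{-1/4}$.

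Assume this below layer $l$. Adding the matrices $E_i$ to the factors $D_i$ changes $U_{lj}$ by a sum of terms
$$U_{l\,i_m}E_{i_m}U_{i_mi_{m-1}}\cdots E_{i_1}U_{i_1j},\qquad m\ge1.$$
There are at most $L^m$ terms of order $m$. By property 4, each interior factor contributes at most $h^{-0.09}$. The sum is thus $\lesssim1$. For $l=L+1$ it is $\lesssim h^{-0.09}$, because the leftmost factor has only $d\le s$ rows.

The remaining perturbations, $E_i'$ and $\tilde W_i-W_i$, have norm at most $h^{-1/4}$. They occur between partial products of norm $\lesssim1$, so a second expansion bounds their total effect by $\lesssim h^{-1/4}$.

The derivative of $z_l$ in a direction $\Delta$ is
$$\Delta_l\tilde a_{l-1}+\sum_{j<l}\tilde U_{lj}\tilde D_j\Delta_j\tilde a_{j-1}, \tag{11}$$
which has norm $\lesssim\sqrt h\,\|\Delta\|$. This formula holds almost everywhere along any segment, so $\|\tilde z_l-z_l\|\lesssim h^{0.01}$. Fewer than $s/2$ coordinates therefore move by more than $h^{-1/4}$. Take these, together with the coordinates in property 2, as the support of $E_l$. No other coordinate changes sign, and the induction closes.

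Finally, the bounds above and property 4 give $\|\tilde U_{L+1,j}\tilde D_j-U_{L+1,j}D_j\|\lesssim h^{-0.09}$. Inserting this and $\|\tilde a_j-a_j\|\lesssim h^{0.01}$ into (11) gives the bound on $J$. ∎

### C.3 SGD reaches a small loss

Let $\ell(\theta,x)=\|f_\theta(x)-\Phi x\|^2/d$, and let $\bar f$ be the linearization of $f$ at $\theta_0$. Define $\bar\ell$ using $\bar f$ for regular $x$, and set $\bar\ell=0$ otherwise. For regular $x$ and $\theta$ in the ball, Lemma C.2 gives
$$\|f-\bar f\|\lesssim h^{-0.08},\qquad\|f-y\|\lesssim h^{0.01},\qquad\|\nabla\ell-\nabla\bar\ell\|\lesssim h^{0.42}. \tag{12}$$

With high probability, $\theta_0$ satisfies Lemma C.1 and the irregular inputs have measure at most $\exp(-h^{0.01}/2)$. Fix such a $\theta_0\in\mathcal O$ and put $Q=\mathbb E_x\bar\ell$. Since $f$ is linear in the last layer, $Q(\theta^*)\le\mathcal L(\theta^*)=o(1)$.

Let $\bar\theta_t$ be SGD on $\bar\ell$ with the same samples $x_t$. Each $\bar\ell$ is a nonnegative convex quadratic with smoothness constant $\Lambda\lesssim h$. Thus $\|\nabla\bar\ell\|^2\le2\Lambda\bar\ell$ and $\eta\Lambda\le\frac12$, which give
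$$\|\bar\theta_{t+1}-\theta^*\|^2\le\|\bar\theta_t-\theta^*\|^2-\eta\bar\ell(\bar\theta_t,x_t)+2\eta\bar\ell(\theta^*,x_t).$$
With high probability $\sum_t\bar\ell(\theta^*,x_t)\le T$. Since $\eta T\sim h^{-0.99}$, we then have $\|\bar\theta_t-\theta_0\|\lesssim h^{-0.495}$ for all $t\le T$. Summing the same inequality gives
$$\frac1T\sum_{t<T}\mathbb EQ(\bar\theta_t)\le\frac{\|\theta_0-\theta^*\|^2}{\eta T}+2Q(\theta^*)=o(1).$$
Smoothness gives $\mathbb EQ(\bar\theta_{t+1})\le(1+\Lambda^2\eta^2)\mathbb EQ(\bar\theta_t)$, and $\Lambda^2\eta^2T\lesssim h^{-0.02}$. Hence $\mathbb EQ(\bar\theta_T)=o(1)$.

With high probability all $x_t$ are regular. A gradient step on $\bar\ell$ is nonexpansive, so induction with (12) gives
$$\|\theta_t-\bar\theta_t\|\lesssim\eta Th^{0.42}\lesssim h^{-0.57}.$$
The true iterates therefore stay within $R/3$ of $\theta_0$. By (12) and $\|J\|\lesssim\sqrt h$, we get $\mathcal L(\theta_T)=o(1)$ with high probability.

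### C.4 SGD solutions are dominated

Fix the samples, and let $\Psi$ map $\theta_0$ to $\theta_T$. Let $\mathcal G\subseteq\mathcal O$ consist of the initializations for which all samples are regular and all iterates stay within $R/3$. By Section C.3, $\theta_0\in\mathcal G$ with high probability. It suffices to prove that
$$\Gamma(\mathcal G\cap\Psi^{-1}E)\le e^{h^{0.9}}\,\Gamma(E)\qquad\text{for all measurable }E. \tag{13}$$
Partition $\mathcal G$ according to which hidden preactivations are positive at each step. On each piece, $\Psi$ agrees with a smooth map. We bound the three factors in the change of variables.

**Multiplicity.** Suppose that a point has a preimage $\theta_0\in\mathcal G$. The trajectories of all its preimages in $\mathcal G$ lie within $R$ of $\theta_0$. By Lemma C.2, these preimages belong to at most $(h+1)^{sLT}\le e^{h^{0.85}}$ pieces.

Each piece contains at most one of them. To see this, let $\theta,\theta'$ lie in that ball at distance $e$ and have the same positive preactivations on $x_t$. Then $\|D_l-D_l'\|\le\|z_l-z_l'\|\lesssim\sqrt h\,e$. Telescoping the products in (11) gives $\|J-J'\|\lesssim he$. With (12), this yields $\|\nabla\ell(\theta)-\nabla\ell(\theta')\|\lesssim h^{1.01}e$. As $\eta=h^{-1.03}$, a step cannot merge two such points.

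**Jacobian.** Let $r=f-y$ and $w_l=U_{L+1,l}^\top r$. Let $v_l=D_lw_l$ for $l\le L$, and $v_{L+1}=r$. All these vectors have norm $\lesssim h^{0.01}$. With dots denoting derivatives in the direction $\Delta$, the Hessian on a piece satisfies
$$\frac d2\nabla^2\ell[\Delta,\Delta]=\|J\Delta\|^2+2\sum_{l=2}^{L+1}\langle\Delta_l^\top v_l,\dot a_{l-1}\rangle+\sum_{l=1}^L\sum_{i=1}^hw_{l,i}\,\phi''(z_{l,i})\,\dot z_{l,i}^2.$$
The first form has rank at most $d$ and norm $\lesssim h$. Each form in the second sum has rank at most $2h$ and norm $\lesssim h^{0.51}$. The last sum is present only for tanh. It has norm $\lesssim h^{1.01}$ and nuclear norm $\lesssim h\sum_l\|w_l\|_1\lesssim h^{1.51}$.

Thus $\eta\|\nabla^2\ell\|\le\frac12$, and each step has determinant at least $\exp(-2\eta\|\nabla^2\ell\|_{\rm nuc})$. Since $\eta Th^{1.51}\lesssim h^{0.52}$, the determinant of $\Psi$ is at least $e^{-h^{0.54}}$.

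**Density.** Each step changes $W_l$ by a matrix of rank at most one. The total change $\Delta_l$ therefore satisfies $|\langle W_l,\Delta_l\rangle|\le\|W_l\|\sqrt T\,R$. The logarithm of the ratio of the Gaussian densities at $\theta_0$ and $\theta_T$ is
$$\sum_l\frac{\text{fan-in}_l}{2\sigma^2}\big(2\langle W_l,\Delta_l\rangle+\|\Delta_l\|_F^2\big)\lesssim h\sqrt T\,R\lesssim h^{0.53}.$$

Changing variables on each piece bounds the left side of (13) by $\exp(h^{0.85}+2h^{0.54})\Gamma(E)$. This proves domination.

To finish, apply Theorem 3.1 with $\epsilon=1/L$. With high probability $A\le36\sqrt{h/d}$. If $h\le(K/\sigma^2)^L$, then $H=O(hL^2)$, and the two error terms in (2) are $O(L^4/d)$ and $O(d^{-1/2})$. ∎

## D Proof of Theorem 3.4

Write $\bar\alpha=1-\alpha$. For a given permutation, the interpolated network computes the matrix
$$\sum_{j=0}^{L+1}\binom{L+1}j\alpha^j\bar\alpha^{L+1-j}M_j,$$
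where $M_{L+1}$ and $M_0$ are the matrices computed by $\theta$ and $\theta'$. We show that under $\Gamma^{\otimes2}$, except with probability $\exp(-h^{0.95})$, some permutation of the last hidden layer achieves
$$\|M_j-\Phi\|_F\le1\qquad(1\le j\le L). \tag{14}$$
By Theorem 3.3 and (6), the same then holds with high probability for SGD solutions. The loss $\|M-\Phi\|_F^2/d$ is convex in $M$, and the path consists of convex combinations of the $M_j$. Its loss is therefore $o(1)$ throughout, as required.

**The earlier layers.** Put $c_j=\binom{L-1}j^{1/2}$, taken as zero outside $0\le j<L$. Define $h\times d$ matrices $U_j$ by
$$(\alpha W_{L-1}+\bar\alpha W_{L-1}')\cdots(\alpha W_1+\bar\alpha W_1')=\sum_{j=0}^{L-1}c_j\alpha^j\bar\alpha^{L-1-j}U_j.$$
The analogous matrices for $l$ layers satisfy
$$U_j^{(l)}=\sqrt{j/l}\;W_lU_{j-1}^{(l-1)}+\sqrt{1-j/l}\;W_l'U_j^{(l-1)}.$$
Their concatenations thus obey $U^{(l)}=W_lU^{(l-1)}S+W_l'U^{(l-1)}S'$, for fixed matrices with $S^\top S+S'^\top S'=\mathrm{Id}$. Given the earlier layers, $U^{(l)}$ has independent $N(0,\Sigma/h)$ rows. The spectrum of $\Sigma$ lies between the extreme squared singular values of $U^{(l-1)}$.

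By (G2) and induction, $U=[U_0,\dots,U_{L-1}]$ has all singular values in $[\frac12,2]\sqrt{h/d}$, except with probability $2Le^{-ch/L^2}$. Condition on such a $U$.

**The target.** Let $V=W_{L+1}$ and $Z=W_LU$, and define $V',Z'$ likewise. These are independent Gaussian matrices. For a permutation $P$ of the last hidden layer of $\theta'$, put
$$X(P)=VPZ'+V'P^\top Z\in\mathbb R^{d\times Ld}.$$
With subscripts denoting blocks, expanding the last two layers gives
$$\binom{L+1}jM_j=c_{j-2}VZ_{j-2}+c_jV'Z_j'+c_{j-1}X(P)_{j-1}. \tag{15}$$
Let $X^*$ be the value of $X$ that makes $M_j=\Phi$ for all $1\le j\le L$.

By Bernstein's inequality, $VZ$, $V'Z'$ and $X(\mathrm{Id})$ have Frobenius norm at most $h^{0.49}$, except with probability $\exp(-h^{0.97})$. Also $\binom{L+1}j\le(L+1)c_{j-1}^2$, and adjacent nonzero $c_j$ have ratio at most $\sqrt L$. Hence
$$\|X^*\|_F\lesssim2^{L/2}+h^{0.49}. \tag{16}$$

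**Reaching the target by swaps.** Form $\lfloor h/2\rfloor$ disjoint pairs of units. Let $v_i,v_i'$ be the columns of $V,V'$, and let $z_i,z_i'$ be the rows of $Z,Z'$. Swapping the pair $p=\{i,j\}$ adds to $X$ the matrix
$$\xi_p=-(v_i-v_j)(z_i'-z_j')^\top-(v_i'-v_j')(z_i-z_j)^\top.$$
These matrices are i.i.d., symmetrically distributed, and satisfy $\mathbb E\|\xi_p\|_F^2\lesssim1/h$.

For $\|w\|_F=1$, the variable $\langle\xi_p,w\rangle$ is a centered quadratic Gaussian polynomial with variance at least $2/(hd)$. Its fourth moment is at most 81 times its squared variance. By the Paley–Zygmund inequality, its absolute value is at least $(hd)^{-1/2}$ with probability at least $c$. Choose $b\lesssim h^{-1/2}$ with $\Pr(\|\xi_p\|_F>b)\le c/2$, and put $\hat\xi_p=\xi_p\mathbf 1\{\|\xi_p\|_F\le b\}$. Then $\mathbb E\hat\xi_p=0$ and $\mathbb E|\langle\hat\xi_p,w\rangle|\gtrsim h^{-1/2}$.

Apply Hoeffding's inequality on a net of mesh $d^{-C}$ in dimension $Ld^2$. Except with probability $\exp(-h^{0.97})$,
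$$\min_{\|w\|_F=1}\sum_p|\langle\hat\xi_p,w\rangle|\gtrsim\sqrt h,\qquad\Big\|\sum_p\hat\xi_p\Big\|_F\le h^{0.49}.$$
Consider the convex set $\{X(\mathrm{Id})+\sum_pt_p\hat\xi_p:0\le t_p\le1\}$. Its center has norm at most $2h^{0.49}$, and its support function about the center is $\frac12\sum_p|\langle\hat\xi_p,w\rangle|$. It therefore contains a ball of radius $\gtrsim\sqrt h$ about the center. By (16) and $h\ge2^Ld^{C_0}$, it contains $X^*$.

We round as in Beck and Fiala (1981). A vertex of the polytope of vectors $t$ representing $X^*$ has at most $Ld^2$ fractional coordinates. Swap exactly the pairs with $t_p=1$ and $\hat\xi_p\ne0$. Then $\|X(P)-X^*\|_F\le Ld^2b\lesssim h^{-1/2}$, and (15) gives (14). ∎

## E Proof of Theorem 4.1

Fix the random choices of the search, and list the queries that it makes when every answer is 1. This list is independent of the networks and of $\pi^*$. It suffices to show that, with high probability, every query on the list has answer 1.

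Fix one query, and first take the networks to have law $\Gamma$. In the model, the query composed with $\pi^*$ is uniform. Except with probability $L/\lceil h/L\rceil!$, it has at most $h/L$ fixed points in each layer. Condition on such a permutation.

Fix $x$, and consider layer $l$ of the average, $2\le l\le L$, given the earlier layers. Each preactivation is a centered Gaussian. Its variance is $\sigma^2\|a_{l-1}\|^2/(2h)$, because it uses two independent rows. The only exceptions are the fixed points in the model, where the variance is at most twice as large. Our activations satisfy $\sigma^2\mathbb E\phi(z)^2\le\mathbb Ez^2$ for centered Gaussian $z$, so
$$\mathbb E\big[\|a_l\|^2\mid\text{earlier layers}\big]\le\tfrac12(1+1/L)\|a_{l-1}\|^2.$$

The norm $\|a_l\|$ is a $(\sigma\|a_{l-1}\|/\sqrt h)$-Lipschitz function of the standardized weights of layer $l$. Hence $\|a_l\|\le2^{-1/2}(1+1/L)\|a_{l-1}\|$, except with probability $e^{-ch/L^2}$. Using (G1) for the first and last layers, we obtain
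$$\|f(x)\|^2\le Ch2^{-L}$$
except with probability $\exp(-h^{0.99})$.

By Markov's inequality, except with probability $\exp(-h^{0.99}/2)$, the inputs that violate this bound have measure at most $\exp(-h^{0.99}/2)$. On $\mathcal O$ their outputs are at most $5^{L+1}\sqrt h$, so they contribute negligibly. The loss of the average is therefore
$$1+O\big(\sqrt{h2^{-L}/d}\big)=1+o(1/q),$$
which rounds to 1.

Take a union bound over the $e^{\sqrt h}$ queries, and transfer the result to SGD solutions by Theorem 3.3 and (6). In either world, the failure probability is at most $C\exp(2h^{0.9}+\sqrt h-h^{0.99}/2)+o(1)=o(1)$. ∎
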